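\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumerate}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\sfT}{\textsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\title{Bi-Level Online Control of Many Devices: A Dichotomy for Translation-Invariant Families of Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

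\begin{document}
\maketitle

\begin{abstract}
This paper studies the switching effort needed to control $J$ devices whose setpoints must lie in time-varying convex sets in $\reals^d$ and sum to zero. Fix any translation-invariant family of convex bodies from which these sets are drawn. We prove that the optimal competitive ratio is $\Theta(\log J)$ if the bodies are polytopes with finitely many facet directions in total, and $\Theta(J)$ in every other case. The logarithmic bound is uniform in the time horizon. It follows from an algorithm for arbitrary linear constraints with a fixed matrix, whose ratio depends on a condition number of the matrix instead of the dimension. For photovoltaic inverters, we show that the circular capability curve forces a ratio of order at least $\sqrt J$ (for $J$ a power of two), whereas a fixed margin on the rated power restores $O(\log J)$.
\end{abstract}

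\section{Introduction}

We consider a real-time control system with $J$ \emph{local controllers} and one \emph{central controller}. Each local controller operates a device whose feasible set changes arbitrarily with time, and it advertises a set of acceptable setpoints. The central controller selects setpoints that also satisfy a system-wide constraint, such as power balance.

Architectures of this kind are used to control distributed energy resources (e.g., \cite{commelec,pursuit}). Bernstein \cite{bernstein} connected them to online convex optimization and bounded the dynamic regret of a projected gradient controller in terms of the temporal variability of a comparator sequence. His bound involves the diameter of the joint feasible set and the norm of the joint gradient, both of which typically grow polynomially with $J$. It also does not compare the variability of the controller with that of the comparator. Since these systems are meant to contain very many devices, a basic question is whether they scale: can an online controller stay exactly feasible while moving its setpoints not much more than a clairvoyant one?

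This is a structured instance of \emph{convex body chasing} \cite{FL}. In any normed space, a competitive ratio equal to the dimension is achievable \cite{sellke}; see also \cite{AGGT}. Polynomial lower bounds appear in \cite{FL,BKLLS}, and Christianson \cite{christianson} recently obtained a linear one in every norm. Logarithmic ratios are known in special cases. Bansal and Coester \cite{BC} obtain one for allocating a single scalar resource on a weighted star. Bhattacharya, Buchbinder, Levin, and Saranurak \cite{BBLS} obtain one for packing and covering constraints, provided that the packing constraints may be violated by a factor $1+\varepsilon$. These results do not settle the case of exact feasibility with vector-valued setpoints, such as pairs of active and reactive power.

Our main result (Theorem \ref{thm:dich}) answers the question for every translation-invariant family of convex bodies in a fixed dimension, under the balance constraint. Only two behaviors occur. If the bodies are polytopes whose facet normals come from one finite set, the optimal ratio is $\Theta(\log J)$, with constants that depend on the normals. Otherwise it is $\Theta(J)$, and the bi-level structure gives no asymptotic advantage over general convex body chasing. For example, translates of a fixed polygon give the first behavior, and translates of a disk give the second. A finiteness condition on normals also appears, as a sufficient condition for bounded accumulated error, in the analysis of error diffusion \cite{errdiff}.

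A second contribution is the algorithm behind the upper bound, which we call Online Envelope Control (OEC). It applies to any sequence of nonempty polyhedra $\{x: Mx\le b_n\}$ with a fixed matrix $M$ that has $N$ rows and entries of arbitrary signs. It never violates a constraint, and its competitive ratio is $O(\log (2N))$ times the product of the norm and the Hoffman constant of $M$ (Theorem \ref{thm:oec}). For Lipschitz convex costs that are separable along the rows, it also yields a dynamic regret bound in the protocol of \cite{bernstein}. The central controller simply projects its previous setpoint. The gain comes from the advertisements, which are slowly varying subsets of the true feasible sets.

Section \ref{sec:frame} fixes the model. Section \ref{sec:oec} describes and analyzes the OEC algorithm, and Section \ref{sec:dich} proves the dichotomy. Section \ref{sec:app} treats the inverter model of \cite{bernstein}, which is not translation invariant. Section \ref{sec:conc} lists the questions that remain.

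\section{Bi-Level Control Framework} \label{sec:frame}

The local controllers (LCs) are indexed by $j=1,\ldots,J$, and time by $n=1,2,\ldots$. The setpoint of LC $j$ is $x(j)\in\reals^d$. We write $|\cdot|$ for the Euclidean norm on $\reals^d$ and measure joint setpoints by
\[
\|x\|:=\sum_{j=1}^J|x(j)|,
\]
so that the switching efforts of the devices add up.

At step $n$, LC $j$ learns its compact convex feasible set $\cS_n(j)$. The central controller (CC) must then choose $x_n$ in a set $\cU_n\subseteq\cS_n(1)\times\cdots\times\cS_n(J)$, which is always assumed to be nonempty. Our basic case is the \emph{balance constraint}:
\begin{equation}\label{eqn:balance}
\cU_n=\Big\{x:\ x(j)\in\cS_n(j)\text{ for all }j,\quad \sum_{j=1}^J x(j)=0\Big\}.
\end{equation}
A time-varying demand is included by translating one of the sets. We index a setpoint by the step whose data determine it. The one-step delay in its implementation, which is part of the model in \cite{bernstein}, is treated in Corollary \ref{cor:regret}.

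\begin{definition}[Comparator and variability]
Fix an initial setpoint $x_0$. A \emph{comparator} is a sequence $\bz=(z_1,\ldots,z_T)$ with $z_n\in\cU_n$ for all $n$. Its \emph{variability} is $V(\bz):=\sum_{n=1}^T\|z_n-z_{n-1}\|$, where $z_0:=x_0$.
\end{definition}

\begin{definition}[Competitive ratio]
An online controller is \emph{$\rho$-competitive} if there is a constant $c$ such that its setpoints $\bx$ satisfy $V(\bx)\le\rho V(\bz)+c$ for every horizon $T$, every sequence of feasible sets, and every comparator $\bz$. For a randomized controller, the sets are fixed in advance and $V(\bx)$ is replaced by its expectation.
\end{definition}

\section{Online Envelope Control} \label{sec:oec}

In this section we treat linear constraints with a fixed matrix. The algorithm and Theorem \ref{thm:oec} are valid in any finite-dimensional normed space.

\begin{assumption}\label{asm:lin}
There is a fixed nonzero matrix $M$ with $N$ rows such that $\cU_n=\{x:Mx\le b_n\}\neq\emptyset$, where $b_n\in\reals^N$ is revealed at step $n$.
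\end{assumption}

\begin{assumption}\label{asm:cost}
The objective revealed at step $n$ is $F_n(x)=\sum_{i=1}^N f_{n,i}((Mx)_i)$. Each $f_{n,i}:\reals\to[0,\infty)$ is convex, nondecreasing, and $L$-Lipschitz, and attains its minimum.
\end{assumption}

The case $F_n=0$, $L=0$ is allowed. A convex cost that is not monotone can be split at its minimizer between a row and the negative of that row.

Let $\Delta:=\sup_{x\ne0}\|Mx\|_1/\|x\|$. Let $H$ be the smallest constant such that
\begin{equation}\label{eqn:hoffman}
\dist\big(x,\{z:Mz\le b\}\big)\le H\,\|(Mx-b)_+\|_1
\end{equation}
for all $x$ and all $b$ for which the polyhedron is nonempty. It is finite by Hoffman's theorem \cite{hoffman}.

\subsection{The Algorithm}

For each row $i$, the controller responsible for that row keeps a \emph{profile}. This is a nonincreasing function $u_i:\reals\to[0,1]$ that equals $1$ on a left half-line and $0$ on a right half-line. Initially, $u_i$ is the indicator of $\{s<(Mx_0)_i\}$. The \emph{base} and the \emph{advertised bound} of row $i$ are
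\[
a_i:=\sup\{s:u_i(s)=1\},\qquad B_i:=a_i+\int_{a_i}^\infty u_i(s)\,ds .
\]
We call $\{x:Mx\le B\}$ the \emph{envelope}. Let $\cC$ be a finite set of generators of the cone $\{c\ge0:c^\sfT M=0\}$. By Farkas' lemma, the envelope is nonempty if and only if $c^\sfT B\ge0$ for all $c\in\cC$. One can view $c$ as a vector of prices with which the CC asks for more flexibility.

The algorithm has parameters $\delta,\eta>0$. Step $n$ consists of four operations.
\begin{enumerate}[(i)]
\item \emph{Cut.} For every $i$, set $u_i(s):=0$ for $s\ge b_n(i)$.
\item \emph{Expand.} For each $c\in\cC$ in turn, run the stage described below for as long as $c^\sfT B<0$.
\item \emph{Project.} Let $x_n$ be a point of the envelope nearest to $x_{n-1}$.
\item \emph{Decay.} Replace $u_i(s)$ by $u_i(s)/(1+\eta f_{n,i}'(s))$, where $f'_{n,i}$ is the right derivative.
\end{enumerate}

A \emph{stage} changes only the rows with $c_i>0$. At its start, put
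\[
D:=-c^\sfT a\ \ge\ -c^\sfT B>0,\qquad h_i:=\min\{b_n(i),\,a_i+D/c_i\}.
\]
These numbers stay fixed during the stage. For $\tau\ge0$, define
\begin{equation}\label{eqn:stage}
u_i^\tau(s):=\min\big\{1,\ (u_i(s)+\delta)e^{c_i\tau}-\delta\big\}\qquad\text{for }s<h_i,
\end{equation}
and leave $u_i(s)$ unchanged for $s\ge h_i$. Let $a(\tau)$ and $B(\tau)$ be the corresponding bases and bounds, and let $D(\tau):=-c^\sfT a(\tau)$. The stage ends at the first $\tau$ for which $c^\sfT B(\tau)\ge0$ or $D(\tau)\le D/2$.

We check that this is well defined. For large $\tau$, we have $a_i(\tau)=h_i$ whenever $c_i>0$. Moreover, $\sum_i c_ih_i\ge0$: either $h_i=a_i+D/c_i$ for some $i$, or the sum equals $c^\sfT b_n$, which is nonnegative since $\cU_n\ne\emptyset$. Hence $D(\tau)\le0$ eventually. As $B(\tau)$ is continuous and $a(\tau)$ is right-continuous, the first stopping time exists. If infinitely many stages are run for one $c$, we take the increasing limit of the profiles. In that case $D\to0$, so the limit satisfies $c^\sfT B\ge0$.

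Expansion only increases $B$, so an inequality $c^\sfT B\ge0$ remains true once it is reached. Also, $u_i$ stays zero on $[b_n(i),\infty)$, so $B\le b_n$. Thus the envelope in (iii) is a nonempty subset of $\cU_n$.

The multiplicative update \eqref{eqn:stage} and the logarithmic potential used below come from online covering and paging \cite{BN,BBN}. Splitting a quantity into levels is standard in allocation problems \cite{BBN10}. The need to adapt to an unknown and changing scale was emphasized in \cite{BC}; here the cutoffs $h_i$ serve this purpose.

\subsection{Performance Guarantee}

\begin{thm}\label{thm:oec}
Let Assumptions \ref{asm:lin} and \ref{asm:cost} hold, and let $\varepsilon\in(0,1]$ and $\lambda>0$. With $\delta=\varepsilon/(6N)$ and $\eta=\varepsilon/(3(L+\lambda H))$, the OEC algorithm produces $x_n\in\cU_n$ such that, for every $T$ and every comparator $\bz$,
\[
\sum_{n=1}^T F_n(x_n)+\lambda V(\bx)\le(1+\varepsilon)\sum_{n=1}^T F_n(z_n)+\frac{6\Delta(L+\lambda H)}{\varepsilon}\ln\Big(\frac{20N}{\varepsilon}\Big)V(\bz).
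\]
In particular, without costs the algorithm is $6\Delta H\ln(20N)$-competitive for $\varepsilon=1$.
\end{thm}

\begin{proof}
By subtracting nonnegative constants, we may assume that $\min f_{n,i}=0$. Then $f_{n,i}(t)=\int_{-\infty}^t f_{n,i}'(s)\,ds$. Put
\[
\kappa:=1+2\delta N=1+\varepsilon/3,\qquad \Lambda:=\ln(1+1/\delta).
\]
Let $I$ be the total increase of $\sum_iB_i$ in all the expansions. Let $R$ be its total decrease in all the cuts and decays.

\emph{The cost of the algorithm is bounded by $R$.} The point $x_{n-1}$ satisfies the bounds advertised at the previous projection (or the initial bounds, if $n=1$). Its violation of the current bounds is at most their decrease since then. By \eqref{eqn:hoffman}, $V(\bx)\le HR$.

Next, $u_i(s)-1_{\{s<B_i\}}$ has integral zero, is nonpositive to the left of $B_i$, and is nonnegative to the right. Since $f_{n,i}$ and $f'_{n,i}$ are nondecreasing, at the time of the projection we have
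\[
f_{n,i}((Mx_n)_i)\le f_{n,i}(B_i)\le\int f'_{n,i}(s)u_i(s)\,ds .
\]
The decay lowers $B_i$ by at least $\eta/(1+\eta L)$ times the last integral. Therefore
\begin{equation}\label{eqn:byR}
\sum_n F_n(x_n)+\lambda V(\bx)\le\Big(\frac1\eta+L+\lambda H\Big)R=\frac{\kappa}{\eta}R .
\end{equation}

\emph{The potential.} Let $Z:=Mz$, where $z$ is the current position of the comparator, and define
\[
\Phi:=\sum_{i=1}^N\int_{-\infty}^{Z_i}\ln\frac{1+\delta}{u_i(s)+\delta}\,ds .
\]
The integrand lies in $[0,\Lambda]$, and initially $\Phi=0$. At step $n$, let the comparator move first. This increases $\Phi$ by at most $\Lambda\Delta\|z_n-z_{n-1}\|$. Afterwards $Z\le b_n$, so the cut does not change $\Phi$. The decay increases the integrand by at most $\ln(1+\eta f'_{n,i}(s))\le\eta f'_{n,i}(s)$, and hence increases $\Phi$ by at most $\eta F_n(z_n)$.

Consider a stage, with all sums taken over the rows with $c_i>0$. Before it ends, $c^\sfT B(\tau)<0$ and $D<2D(\tau)$. Thus, for almost every $\tau$,
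\begin{align}
\frac{d}{d\tau}\sum_iB_i(\tau)&=\sum_ic_i\int_{a_i(\tau)}^{h_i}\big(u_i^\tau(s)+\delta\big)\,ds\nonumber\\
&\le c^\sfT\big(B(\tau)-a(\tau)\big)+\delta ND\ \le\ \kappa D(\tau).\label{eqn:up}
\end{align}
On the other hand,
\begin{equation}\label{eqn:down}
-\frac{d\Phi}{d\tau}=\sum_ic_i\big(\min\{Z_i,h_i\}-a_i(\tau)\big)_+\ \ge\ D(\tau).
\end{equation}
To verify the inequality, suppose first that $Z_i\le h_i$ for all $i$. Then the sum is at least $c^\sfT Z-c^\sfT a(\tau)=D(\tau)$, because $c^\sfT M=0$. Otherwise $h_i<Z_i\le b_n(i)$ for some $i$, so $h_i=a_i(0)+D/c_i$. This row alone contributes at least
\[
D-c_i\big(a_i(\tau)-a_i(0)\big)\ \ge\ D-c^\sfT\big(a(\tau)-a(0)\big)=D(\tau).
\]

By \eqref{eqn:up} and \eqref{eqn:down}, the quantity $\sum_iB_i+\kappa\Phi$ does not increase in a stage. By dominated convergence, the same holds for a limit of stages. Adding all the changes of $\Phi$ gives
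\begin{equation}\label{eqn:I}
I+\kappa\Phi^{\rm end}\le\kappa\Big(\Lambda\Delta V(\bz)+\eta\sum_nF_n(z_n)\Big).
\end{equation}

\emph{From $I$ to $R$.} The initial bounds equal $Mx_0$, so
\[
R=I+\sum_i(Mx_0-Mz_T)_i+\sum_i\big(Z_i^{\rm end}-B_i^{\rm end}\big).
\]
The first sum is at most $\Delta V(\bz)$. The second is at most $(1+\delta)\Phi^{\rm end}\le\kappa\Phi^{\rm end}$, since
\[
Z_i-B_i\le\int_{-\infty}^{Z_i}(1-u_i(s))\,ds\qquad\text{and}\qquad 1-u\le(1+\delta)\ln\frac{1+\delta}{u+\delta}.
\]
By \eqref{eqn:I}, it follows that $R\le\kappa\big((\Lambda+1)\Delta V(\bz)+\eta\sum_nF_n(z_n)\big)$. Substitute this in \eqref{eqn:byR}, and use $\kappa^2\le1+\varepsilon\le2$ and $\Lambda+1\le\ln(20N/\varepsilon)$.
\end{proof}

\subsection{Dependence on the Number of Devices}

We now show that $H$ and $\Delta$ remain bounded as devices are added.

\begin{assumption}\label{asm:types}
There are a finite spanning set $\cN\subset\reals^d$ and a finite set $\cA$ of $m\times d$ matrices, both independent of $J$, with the following property. The rows of $M$ are the \emph{local rows} $\ip{\nu}{x(j)}$, for $\nu\in\cN$ and $1\le j\le J$, and the $2m$ \emph{system rows} $\pm\sum_jA_jx(j)$, where $A_j\in\cA$. The set $\cS_n(j)$ is defined by the local rows of LC $j$.
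\end{assumption}

Call $g\neq0$ a \emph{circuit} of an injective matrix $M$ if every $g'$ for which $Mg'$ is supported in the support of $Mg$ is a multiple of $g$. Up to scaling, there are finitely many circuits. Let
\[
\chi(M):=\max\big\{\|g\|/|(Mg)_i|:\ g\text{ a circuit},\ (Mg)_i\ne0\big\}.
\]
Both parts of the next lemma follow standard arguments, for circuit imbalances \cite{ENV} and for $n$-fold matrices \cite{nfold}, respectively.

\begin{lem}\label{lem:circ}
If $M$ is injective, then $H\le\chi(M)$. Under Assumption \ref{asm:types}, $\chi(M)$ and $\Delta$ are bounded by constants that depend only on $\cN$ and $\cA$.
\end{lem}

\begin{proof}
Let $Mz\le b$, $w:=z-x$, and $v:=(Mx-b)_+$. By conformal decomposition \cite{elem}, $w=\sum_kg_k$ for circuits $g_k$ such that every nonzero entry of $Mg_k$ has the same sign as the corresponding entry of $Mw$. For each row with $v_i>0$, let $\theta_i:=v_i/|(Mw)_i|\le1$. Let $t_k$ be the largest $\theta_i$ over such rows with $(Mg_k)_i\ne0$, or $0$ if there is none.

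Put $x':=x+\sum_kt_kg_k$. Every entry of $Mx'$ lies between those of $Mx$ and $Mz$, and a violated row $i$ has decreased by at least $\theta_i|(Mw)_i|=v_i$. Hence $Mx'\le b$, and
\[
\|x'-x\|\le\sum_{i:v_i>0}\theta_i\sum_k\chi(M)\,|(Mg_k)_i|=\chi(M)\|v\|_1 .
\]

Under Assumption \ref{asm:types}, $M$ is injective and the bound on $\Delta$ is immediate. Let $g$ be a circuit with $r$ nonzero blocks $g(j)$. The vectors $g'=(t_jg(j))_j$ with $\sum_jt_jA_jg(j)=0$ form a space of dimension at least $r-m$. For each of them, $Mg'$ is supported in the support of $Mg$. Hence $r\le m+1$. After its zero blocks are deleted, $g$ is a circuit of a system with at most $m+1$ devices, and there are finitely many such systems.
\end{proof}

In the protocol of \cite{bernstein}, a setpoint reaches the LCs one step late, and LC $j$ implements the Euclidean projection $y_n(j)$ of $x_{n-1}(j)$ onto $\cS_n(j)$. The implemented vector $y_n$ may then violate the system constraints.

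\begin{cor}\label{cor:regret}
Under Assumptions \ref{asm:lin}--\ref{asm:types}, there is a constant $K=K(\cN,\cA,L)$ with the following property. For every $\varepsilon\in(0,1]$, the OEC algorithm with $\lambda=1+L\Delta$ satisfies, for all $T$ and all comparators $\bz$,
\[
\sum_{n=1}^T\big(F_n(y_n)-F_n(z_n)\big)+\sum_{n=1}^T\dist(y_n,\cU_n)\le\varepsilon\sum_{n=1}^TF_n(z_n)+\frac K\varepsilon\ln\Big(\frac{2J}\varepsilon\Big)V(\bz).
\]
\end{cor}

\begin{proof}
Since $x_n(j)\in\cS_n(j)$ and projections are non-expansive, $\|y_n-x_n\|\le\|x_{n-1}-x_n\|$. As $F_n$ is $L\Delta$-Lipschitz,
\[
F_n(y_n)+\dist(y_n,\cU_n)\le F_n(x_n)+\lambda\|x_n-x_{n-1}\|.
\]
Apply Theorem \ref{thm:oec} and Lemma \ref{lem:circ}, with $N=J|\cN|+2m$.
\end{proof}

\begin{rem}
The OEC algorithm is deterministic, so these bounds hold for the realized sets and costs even when the environment reacts to earlier setpoints. The horizon enters only through the cost and the variability of the comparator.
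\end{rem}

\section{The Dichotomy} \label{sec:dich}

A \emph{convex body} is a compact convex set with nonempty interior. Let $\bS$ be a nonempty family of convex bodies in $\reals^d$ that is closed under translations. Translations arise, for instance, when $x(j)$ is the net injection of a node that also has an uncontrolled load. Let $\rho_J(\bS)$ be the infimum of the competitive ratios for the problem \eqref{eqn:balance} with all $\cS_n(j)\in\bS$.

\begin{definition}[Finite type]
The family $\bS$ has \emph{finite type} if its members are polytopes and the set of all their outer unit facet normals is finite.
\end{definition}

\begin{thm}\label{thm:dich}
Let $\bS$ be a nonempty translation-invariant family of convex bodies in $\reals^d$, and let $J\ge3$.
\begin{enumerate}[(i)]
\item If $\bS$ has finite type, then
\[
\tfrac12+\tfrac13+\cdots+\tfrac1J\ \le\ \rho_J(\bS)\ \le\ K_{\bS}\ln J,
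\]
where $K_\bS$ depends only on the set of facet normals.
\item If $\bS$ does not have finite type, then
\[
J/6144\ \le\ \rho_J(\bS)\ \le\ dJ .
\]
\end{enumerate}
The upper bounds are achieved by deterministic controllers, and the lower bounds hold also for randomized ones.
\end{thm}

The upper bound in (i) follows from Theorem \ref{thm:oec} and Lemma \ref{lem:circ}, with every $A_j$ equal to the identity. The upper bound in (ii) is Sellke's theorem that convex body chasing in a normed space of dimension $D$ admits a $D$-competitive algorithm \cite[Theorem 1.1]{sellke}.

For each lower bound we construct a finite random \emph{block} of time steps and a comparator for every outcome. We bound the expected movement of any controller in a block from below, whatever its starting point, and that of the comparator from above. Repeating independent blocks removes additive constants, so the quotient of the two bounds is a lower bound on the competitive ratio. We call the feasible sets of one time step a \emph{request}.

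\subsection{The Logarithmic Lower Bound}

We adapt the classical argument for uniform task systems \cite{BLS}. Let $v^-,v^+$ be the endpoints of a diameter of some $S\in\bS$. Put $p:=v^+-v^-$, $S^+:=S-v^-$, and $S^-:=S-v^+$. Then $0,p\in S^+$ and $0\in S^-$. The functional $\ip{p/|p|}{\cdot}$, which we call the load, is nonnegative on $S^+$ and nonpositive on $S^-$. By translating the sets of one device, we may take the balance constraint to be $\sum_jx(j)=p$.

Order the devices uniformly at random. For $k=1,\ldots,J-1$, issue two requests. The first gives $S^+$ to all the devices. The second gives $S^-$ to the first $k$ devices and $S^+$ to the others. The comparator places $p$ on the last device and $0$ on the others, so it pays at most $2|p|$ per block.

After the first request of pair $k$, the controller's loads are nonnegative and sum to $|p|$. Given the past, each device is among the first $k$ with probability at least $1/(J-k+1)$. The second request transfers all the load of these $k$ devices to the others. Its expected cost is thus at least $2|p|/(J-k+1)$. Summing over $k$ proves the lower bound in (i). \qed

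\subsection{The Linear Lower Bound}

Suppose that $\bS$ does not have finite type. We use three nearly parallel tangent planes to impose inequalities between selected devices, at almost no cost to the comparator. These inequalities support a recursive game in which every two additional devices raise the ratio by a constant. The recursion uses the $\sqrt n$ fluctuation of $n$ coin flips, an idea from lower bounds for task systems \cite{BKRS,BCR}. For unrestricted convex bodies, a linear lower bound is due to \cite{christianson}. The proof below does not use that result.

\subsubsection{Three Normals}

A unit vector is a \emph{regular normal} of $S$ if it is the only outer unit normal at some boundary point of $S$. Every convex body is the intersection of its supporting half-spaces with regular normals \cite[Theorem 18.8]{rock}. Hence the members of $\bS$ have infinitely many regular normals in total.

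Choose distinct regular normals $\nu_l\to\nu_\infty$, with $\nu_l\ne\nu_\infty$, such that the directions of $\nu_\infty-\nu_l$ converge. Take $\nu':=\nu_{l_1}$, $\nu:=\nu_{l_2}$, and $\nu'':=\nu_{l_3}$, choosing first $l_1$, then $l_2$, and then $l_3$ sufficiently large. For any prescribed $\omega>0$, this gives
\begin{equation}\label{eqn:three}
\nu'=\nu-\theta\varphi,\qquad \nu''=\nu+\theta\gamma\psi,\qquad 0<\theta,\gamma\le\omega,\qquad|\varphi-\psi|\le\omega,
\end{equation}
where $\varphi$ and $\psi$ are unit vectors. We will let $\omega\to0$ with $J$ fixed. We have no control over the relative sizes of $\theta$ and $\gamma$, and none will be needed.

\subsubsection{Half-Space Requests}

We describe the block using half-spaces of two kinds in place of members of $\bS$.
\begin{enumerate}[(a)]
\item A \emph{tangent} half-space is $\{y:\ip{\tilde\nu}{y}\le0\}$ with $\tilde\nu\in\{\nu,\nu',\nu''\}$. The comparator may be anywhere in it.
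\item A \emph{touching} half-space is $\{y:\ip{w}{y-q}\le0\}$ with arbitrary $w\ne0$ and $q$. It is given to a device only when the comparator's setpoint for that device is $q$ in every outcome.
\end{enumerate}
Unless stated otherwise, a device receives the tangent half-space with normal $\nu$.

Such a block can be realized in $\bS$ with arbitrarily small error. Fix $\xi>0$. If $\tilde\nu$ is the only outer unit normal of $S$ at $v$, then the sets $t(\operatorname{int}S-v)$ increase to $\{y:\ip{\tilde\nu}{y}<0\}$ as $t\to\infty$. The comparator uses finitely many positions over all the outcomes. So, for large $t$, the set $t(S-v)+\xi\tilde\nu$ contains those positions that lie in the tangent half-space, and it is contained in $\{y:\ip{\tilde\nu}{y}\le\xi\}$. For a touching half-space, use $t(S-v)+q$, where $v$ maximizes $\ip{w}{\cdot}$ over $S$.

Take the same $t$ for all these sets and rescale by $1/t$, which does not affect ratios. The resulting sets belong to $\bS$. Each depends only on the half-space that it replaces, so it reveals nothing about the future. Our lower bound for a block will be a fixed finite combination of the half-space inequalities. Before rescaling, the realization therefore changes it by $O(\xi)$ and leaves the comparator's cost unchanged. Letting $\xi\to0$, we may work with the half-spaces themselves.

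Let $\pi$ be a device, called the \emph{parent}, and let $C$ be a set of other devices, called its \emph{children}. The request $\mathsf{Link}(\pi,C)$ gives the normal $\nu''$ to $\pi$, the normal $\nu'$ to the children, and $\nu$ to all the other devices. Adding the $J$ inequalities and using $\sum_jx(j)=0$ and \eqref{eqn:three}, we find that every feasible point satisfies
\begin{equation}\label{eqn:link}
\sum_{j\in C}\ip{\varphi}{x(j)}\ \ge\ \gamma\ip{\psi}{x(\pi)} .
\end{equation}

\subsubsection{The Recursive Game}

Let $K:=\lfloor(J-3)/2\rfloor$. We use one device $o$ of level $0$, two devices $k^+$ and $k^-$ of each level $k=1,\ldots,K$, a \emph{root} device, and a \emph{slack} device. Define $w_0:=\gamma$ and, for $k\ge1$,
\[
n_k:=\Big\lfloor\frac{k+3}4\Big\rfloor^2,\qquad r_k:=\Big\lfloor\frac1{2w_{k-1}}\Big\rfloor,\qquad W_k:=r_kw_{k-1},\qquad w_k:=\frac{n_kW_k\gamma}2 .
\]
Assume that $\omega\sqrt d\,J^2\le1$. Then $n_k\omega\sqrt d\le1$, and by induction $w_k\le1/2$ and $1/4\le W_k\le1/2$.

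For a device $\pi$ that is the root or has level greater than $k$, we define a random sequence of requests $\Gamma_k(\pi)$.

The sequence $\Gamma_0(\pi)$ consists of $\mathsf{Link}(\pi,\{o\})$, followed by the touching request $\ip{\varphi}{x(o)}\le0$.

For $k\ge1$, the sequence $\Gamma_k(\pi)$ starts with $2d$ touching requests at $q=0$. They require each coordinate of $x(k^+)$ and $x(k^-)$, in turn, to be nonpositive and then nonnegative. These are followed by $n_k$ \emph{rounds}. In each round, we issue $\mathsf{Link}(\pi,\{k^+,k^-\})$, then draw a fair sign $\sigma$, and then run $r_k$ independent copies of $\Gamma_{k-1}(k^\sigma)$.

\begin{lem}\label{lem:online}
Consider any online controller and one run of $\Gamma_k(\pi)$. Let $X_k$ be the total movement of the devices of level at most $k$ during the run. Let $Y$ be the average of $\ip{\psi}{x(\pi)}$ over the link requests of the run whose parent is $\pi$. Then, conditionally on the history before the run,
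\[
\E X_k\ge w_k\,\E Y .
\]
\end{lem}

\begin{proof}
For $k=0$, the quantity $\ip{\varphi}{x(o)}$ is at least $\gamma Y$ at the first request, by \eqref{eqn:link}, and is at most $0$ at the second.

Let $k\ge1$. Let $G$ be the movement of the two devices of level $k$ during the run, and let $G_l$ be the part of it in round $l$. Write $x^l$ for the setpoint at the link that opens round $l$. Each coordinate of these two devices has been both nonpositive and nonnegative earlier in the run. Its absolute value is therefore at most its total variation in the run, and so
\[
|x^l(k^+)|+|x^l(k^-)|\le\sqrt d\,G .
\]
Together with \eqref{eqn:link} and $|\varphi-\psi|\le\omega$, this gives
\begin{equation}\label{eqn:pass}
\ip{\psi}{x^l(k^+)+x^l(k^-)}\ge\gamma\ip{\psi}{x^l(\pi)}-\omega\sqrt d\,G .
\end{equation}

Throughout round $l$, we have $\ip{\psi}{x(k^\sigma)}\ge\ip{\psi}{x^l(k^\sigma)}-G_l$. Apply the induction hypothesis to the $r_k$ inner runs. The expected movement of the lower levels in this round is at least
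\[
W_k\,\E\big[\ip{\psi}{x^l(k^\sigma)}-G_l\big]=\frac{W_k}2\,\E\ip{\psi}{x^l(k^+)+x^l(k^-)}-W_k\,\E G_l ,
\]
where the equality holds because $\sigma$ is independent of $x^l$. Sum over the rounds, use \eqref{eqn:pass}, and add the movement $G$ of level $k$. We obtain
\[
\E X_k\ge w_k\,\E Y+\Big(1-W_k-\frac{n_kW_k\omega\sqrt d}2\Big)\E G .
\]
The coefficient of $\E G$ is at least $1/4$, which proves the lemma.
\end{proof}

\subsubsection{The Comparator}

Since $|\nu'|=1$, we have $\ip{\varphi}{\nu}=\theta/2$. Let $e$ be the unit vector along the projection of $\varphi$ onto $\nu^\perp$, and put
\[
\alpha:=\frac{\theta\ip{\varphi}{e}}{\ip{\nu'}{\nu}},\qquad\beta:=\frac{\theta\gamma\ip{\psi}{e}}{\ip{\nu''}{\nu}},\qquad\tilde\gamma:=\frac\beta\alpha,\qquad\mu:=\max\{1,\tilde\gamma/\gamma\}.
\]
Then $\ip{\nu'}{e+\alpha\nu}=0$ and $\ip{\nu''}{e-\beta\nu}=0$. As $\omega\to0$, we have $\alpha\to0$, $\ip{\psi}{e}\to1$, and $\mu\to1$. We take $\omega$ so small that $\alpha,\beta>0$ and $4\alpha J^2\le1$.

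The comparator assigns an \emph{amplitude} $a\ge0$ to each device other than the slack, and normally places the device at $ae$. The slack device is at $-e$ times the sum of all the amplitudes. An unused device has amplitude $0$.

At a link whose parent has amplitude $a$, one child will have amplitude $\tilde\gamma a$, and any other child will have amplitude $0$. For this request only, the parent moves to $a(e-\beta\nu)$ and the first child moves to $\tilde\gamma a(e+\alpha\nu)$. The two displacements cancel, so the request is satisfied. The excursion and the return cost $4\alpha\tilde\gamma a$ in total.

We define the amplitudes recursively. During a run of $\Gamma_k(\pi)$, the amplitude $a$ of $\pi$ is constant. The devices of level at most $k$ have amplitude $0$ at the start, and we charge the run for returning them to $0$ at the end. In $\Gamma_0(\pi)$, the device $o$ has amplitude $\tilde\gamma a$ at the link and $0$ at the next request. For $k\ge1$, the comparator looks ahead at the $n_k$ signs of the rounds and selects a sign $\sigma^*$ that occurs least often. From the first link to the end of the run, it gives amplitude $\tilde\gamma a$ to $k^{\sigma^*}$ and $0$ to the other device of level $k$. In particular, every touching request of the run finds the devices concerned at $0$.

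Let $a\,c_k$ denote the expected cost charged to the run, not counting the slack device. Then $c_0\le(2+4\alpha)\tilde\gamma\le3\tilde\gamma$. A sum of $n$ fair signs has second moment $n$ and fourth moment at most $3n^2$, so by H\"older's inequality its mean absolute value is at least $\sqrt n/2$. The expected number of occurrences of $\sigma^*$ is therefore at most $\frac{n_k}2\big(1-\frac1{2\sqrt{n_k}}\big)$. Inner runs whose parent has amplitude $0$ cost nothing. Since $2+4\alpha n_k\le3$,
\[
c_k\le\tilde\gamma\Big[3+r_kc_{k-1}\frac{n_k}2\Big(1-\frac1{2\sqrt{n_k}}\Big)\Big].
\]
Put $q_k:=c_k/(\mu^{k+1}w_k)$. Using $W_k\ge1/4$, we get
\[
q_0\le3,\qquad q_k\le\frac{24}{n_k}+\Big(1-\frac1{2\sqrt{n_k}}\Big)q_{k-1}.
\]
We claim that $q_k\le1536/(k+3)$. Indeed, for $k\ge1$ and $s:=k+3$ we have $s/8\le\sqrt{n_k}\le s/4$, so by induction
\[
q_k\le\frac{1536}{s^2}+\Big(1-\frac2s\Big)\frac{1536}{s-1}=1536\Big(\frac1{s^2}+\frac1s-\frac1{s(s-1)}\Big)\le\frac{1536}s .
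\]

\subsubsection{Completion of the Proof}

A block consists of the touching request $\ip{\psi}{x(\mathrm{root})-e}\ge0$, followed by $\Gamma_K(\mathrm{root})$. Let $G$ be the controller's movement of the root in the block. Then $Y\ge\ip{\psi}{e}-G$. By Lemma \ref{lem:online} and $w_K\le1$, the controller's expected cost is at least
\[
\E G+w_K\big(\ip{\psi}{e}-\E G\big)\ge w_K\ip{\psi}{e}.
\]

The comparator keeps the root at amplitude $1$. The movement of its slack device is at most the sum of all the changes of amplitude. Its expected cost per block is thus at most $2c_K=2\mu^{K+1}q_Kw_K$. Consequently,
\[
\rho_J(\bS)\ge\frac{\ip{\psi}{e}}{\mu^{K+1}}\cdot\frac{K+3}{3072}.
\]
Let $\omega\to0$ and use $K+3\ge J/2$. This completes the proof of Theorem \ref{thm:dich}. \qed

\section{Application to Real-Time Control of Electrical Grids} \label{sec:app}

Consider $J$ photovoltaic (PV) systems with inverters of unit rating. As in \cite{bernstein}, a setpoint is a pair $(P,Q)$ of active and reactive power, and
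\begin{equation}\label{eqn:pv}
\cS_n(j)=\{(P,Q):\ 0\le P\le p_n(j),\ P^2+Q^2\le1\},
\end{equation}
where $p_n(j)$ is the available solar power. The CC must meet a demand $\sum_jx(j)=\ell_n\in\reals^2$.

These sets are never translated, so Theorem \ref{thm:dich} does not apply directly. Moreover, the blocks in its linear lower bound are very long. The next result shows that a polynomial obstruction is present in this concrete model, with short blocks, and that a margin on the rating removes it.

\begin{thm}\label{thm:pv}
Consider the model \eqref{eqn:pv}.
\begin{enumerate}[(i)]
\item If $J\ge4$ is a power of two, then every controller, deterministic or randomized, has competitive ratio at least $(\sqrt J-1)/8$. This holds with a constant demand and with blocks of $J-1$ steps.
\item Let $\varepsilon\in(0,1)$, and suppose that every $\cU_n$ contains a point with $|x(j)|\le1-\varepsilon$ for all $j$. There is a deterministic controller with $x_n\in\cU_n$ and
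\[
V(\bx)\le K_0\,\varepsilon^{-3/2}\ln(2J/\varepsilon)\,V(\bz)
\]
for every comparator with $|z_n(j)|\le1-\varepsilon$ for all $n$ and $j$. Here $K_0$ is an absolute constant.
\end{enumerate}
\end{thm}

\begin{proof}
(i) We realize the Hadamard construction for convex body chasing (see \cite{BKLLS}) by patterns of clouds. Take the $J-1$ rows of a normalized Hadamard matrix that are orthogonal to the all-ones vector. Multiply them by independent fair signs to obtain $g_1,\ldots,g_{J-1}$. The vector $v:=J^{-1}\sum_kg_k$ satisfies
\[
\ip{g_k}{v}=1,\qquad\sum_jv_j=0,\qquad\|v\|_\infty\le1,\qquad\|v\|_1\le\sqrt J .
\]
Put $\theta:=J^{-2}$, $\gamma:=\theta/(4J)$, $(P_0,Q_0):=(1,\theta)/\sqrt{1+\theta^2}$, and $\bar p:=P_0-\theta\gamma-2\gamma^2$.

At step $k$, device $j$ is \emph{sunny}, with $p_k(j)=1$, if $g_k(j)=-1$. Otherwise it is \emph{cloudy}, with $p_k(j)=\bar p$. The comparator uses $Q_j=Q_0+\gamma v_j$. It uses $P_j=P_0-\theta\gamma v_j-2\gamma^2$ for a sunny device and $P_j=\bar p$ for a cloudy one. These points lie in the unit disk. Indeed,
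\[
(P_0-\theta\gamma v_j)^2+(Q_0+\gamma v_j)^2\le1+2\gamma^2,
\]
lowering the first coordinate by $2\gamma^2$ lowers its square by at least $2\gamma^2$, and $\bar p$ is positive and no larger than the sunny value. The sum of $v_j$ over the sunny devices is $-1/2$. So the comparator meets the constant demand
\[
\ell:=\Big(\tfrac J2(P_0-2\gamma^2+\bar p)+\tfrac12\theta\gamma,\ JQ_0\Big).
\]
Each of its active powers stays in an interval of length $2\theta\gamma$. Its cost per block is therefore at most $2\gamma\sqrt J+2\theta\gamma J^2=2\gamma(\sqrt J+1)$.

Now consider any feasible setpoint at step $k$. A sunny device satisfies the tangent inequality $P_j\le P_0-\theta(Q_j-Q_0)$, and a cloudy one satisfies $P_j\le\bar p$. Summing these inequalities and using both coordinates of the demand gives
\[
\tfrac12\theta\gamma-J\gamma^2\le\tfrac12\theta\ip{g_k}{Q},
\]
that is, $\ip{g_k}{Q}\ge\gamma/2$. With probability at least $1/2$, the controller's previous setpoint has $\ip{g_k}{Q}\le0$, and it must then move by at least $\gamma/2$. Its expected cost per block is at least $(J-1)\gamma/4$. Dividing the two bounds proves (i).

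(ii) Let $k:=4\lceil\varepsilon^{-1/2}\rceil$, and let $\cN$ consist of the unit vectors whose angles are multiples of $2\pi/k$. The polygon
\[
\{y:\ \ip{\nu}{y}\le\cos(\pi/k)\text{ for all }\nu\in\cN\}
\]
lies in the unit disk and contains the disk of radius $1-\varepsilon$. Replace the disk in \eqref{eqn:pv} by this polygon and run the OEC algorithm. The normals of the bounds on $P$ already belong to $\cN$, so $N=kJ+4$ and $\Delta\le k+4$. By Theorem \ref{thm:oec} and Lemma \ref{lem:circ}, it suffices to show that $\chi(M)\le k^2$.

Let $g$ be a circuit. Regard $g(0):=-\sum_{j\ge1}g(j)$ as one more block, whose rows are the four system rows. Rescaling the blocks, as in Lemma \ref{lem:circ}, shows that the nonzero ones have only one linear dependence. Thus they are either two opposite vectors or the three sides of a nondegenerate triangle.

In the first case, at least one block is orthogonal to one of its rows. In the second case, each block is. Otherwise, the vectors $g'$ with $Mg'$ supported in the support of $Mg$ would form a space of dimension at least two. Since $k$ is divisible by $4$, it follows that every nonzero block is parallel to a member of $\cN$.

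Put $s:=\sin(2\pi/k)\ge4/k$. By the law of sines, the lengths of the nonzero blocks differ by a factor of at most $1/s$. Every nonzero entry of $Mg$ is at least $s$ times the smallest of these lengths in absolute value. Hence $\chi(M)\le3/s^2\le k^2$.
\end{proof}

\begin{rem}
The proof of (ii) applies unchanged to the battery sets of \cite{bernstein}, in which both bounds on $P$ vary with time.
\end{rem}

\begin{rem}
Theorem \ref{thm:oec} also allows the number of system constraints to grow with $J$. Consider a lossless radial feeder of depth $D\ge1$ with $J\ge2$ nodes, one scalar injection per node, and time-varying bounds on all the injections and line flows. The rows of $M$ are, up to sign, the edges of the graph obtained by joining every node and the substation to a ground vertex. The circuits are the cycles of this graph, and each contains at most two injections. Hence $H\le2$ and $\Delta=O(D)$, and the OEC algorithm is $O(D\log J)$-competitive.
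\end{rem}

\section{Conclusion and Future Work} \label{sec:conc}

For translation-invariant families of convex bodies coupled by a balance constraint, we determined the order of the optimal competitive ratio as a function of the number of devices. It is logarithmic when there are finitely many facet directions, and linear otherwise. This gives a reason to advertise flexibility in a polyhedral format with fixed normals. For inverters, such a format gives up a fraction $\varepsilon$ of the rating and replaces a polynomial dependence on $J$ by a logarithmic one.

Several questions remain. The constant $K_\bS$ depends on the conditioning of the normals, and we do not claim that the exponent $3/2$ in Theorem \ref{thm:pv} is optimal. We have not bounded the computation or the communication needed in the expansion step. Our lower bounds concern switching effort under exact feasibility, and do not apply to regret when switching is free. Finally, it would be interesting to classify families that are not translation invariant, and families of lower-dimensional sets.

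\end{document}
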